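# POLYNOMIAL CONFIDENCE FOR A SAMPLED MUON ITERATE: SHARP RATES AND A REVERSED SEPARATION FROM ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under conditional $p$-moment noise, $p\in(1,2]$, momentum Muon makes the average gradient norm $\mathcal O(T^{-a}\log(e/\delta))$ with probability $1-\delta$, where $a=(p-1)/(3p-2)$. We determine how much of this guarantee passes to a sampled iterate and to higher powers of the gradient. Consider exact-polar Muon with batch size one and optimally tuned constant momentum and stepsize, on matrices with at least two entries. The worst-case $(1-\delta)$-quantile of the gradient norm at a uniformly sampled iterate is $\Theta(\min\{1,T^{-a}\delta^{-1}\})$. At fixed confidence, the average $s$-th power of the gradient norm is $\Theta(T^{-a})$ for every $s\ge1$. Root-mean-square accuracy $\varepsilon$ therefore takes $\Theta(\varepsilon^{-8})$ iterations under bounded variance. Adam with fixed second-moment parameter and tuned first moment has a strictly better mean-square exponent for every $p$. At $p=2$, its sampled iterate has confidence factor $\delta^{-1/2}$, against Muon's $\delta^{-1}$. The lower bound uses a two-dimensional ratchet in which centered, temporally dependent noise carries Muon uphill.

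## 1 INTRODUCTION

Muon (Jordan et al., 2024) and Adam (Kingma & Ba, 2014) have recently been separated by their dependence on the confidence level. Anonymous (2026) proves that, with probability at least $1-\delta$, Muon satisfies

$$\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_{\mathrm F}\le C\,T^{-a}\log\frac e\delta,\qquad a=\frac{p-1}{3p-2}.\tag{1}$$

For Adam with fixed $\beta_2$ and offset, the same paper proves the lower bound $c\min\{1,T^{-a}\delta^{-\theta}\}$ for $0<\theta<a/(2p)$, whatever the first-moment parameter and learning rate. It explains the gap through a loss that arises when Jin et al. (2026) bound Adam's average *squared* gradient norm.

This raises the question of whether (1) can be strengthened to the squared norm. The power matters because it controls how often an iterate is far from stationary. For a uniformly sampled iterate $\widehat X$, a first-power bound yields a confidence factor $\delta^{-1}$, whereas a second-power bound yields $\delta^{-1/2}$.

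We show that the first power is the limit for Muon. For all large $T$, all $\delta\le1/3$, and every constant momentum and stepsize, there is a $1\times2$ instance on which exact-polar Muon satisfies

$$\mathbb P\Big\{\|\nabla f(\widehat X)\|_{\mathrm F}\ge c\min\{1,T^{-a}\delta^{-1}\}\Big\}>\delta.\tag{2}$$

Small steps make Muon slow on a steep slope, because its speed does not grow with the gradient. The difficulty is to rule out larger steps combined with long momentum memory, which averages away persistent bias. We construct a staircase on which a kick of either sign lifts the iterate by one level. The accumulated height then pays for a long, steep descent.

**Contributions.** All results use batch size one and the conditional noise model of Section 2.2.

1. We show that exact-polar Muon can be held at gradient norm $\lambda\le1/4$ throughout any prescribed window of at most $cT^{1-a}/\lambda$ steps in the second half of the run. A version of this holds for schedules that are steady on a long interval.
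2. We deduce matching upper and lower rates, over all constant tunings, for the sampled iterate and, at fixed confidence, for every power $s\ge1$.
3. We prove that fixed-$\beta_2$ Adam beats these rates in mean square for every $p$, and in confidence dependence at $p=2$. So does Newton–Schulz Muon with a fixed positive offset.

## 2 Problem Setup

We minimize $f:\mathbb R^{d_1\times d_2}\to\mathbb R$ from $X_1=0$, where $d_1d_2\ge2$. Put $r=\min\{d_1,d_2\}$ and write $\|\cdot\|$ for the Frobenius norm. Step $t$ observes $G_t=g_t+\xi_t$, where $g_t=\nabla f(X_t)$. The history through step $t$ is $\mathscr F_t$.

### 2.1 Muon and Adam

Given deterministic $\eta_t>0$ and $\beta_t\in[0,1)$, put $h_t=1-\beta_t$. Muon starts from $U_0=0$ and computes

$$U_t=\beta_tU_{t-1}+h_tG_t,\qquad N_t=\beta_tU_t+h_tG_t,\qquad X_{t+1}=X_t-\eta_tP(N_t).\tag{3}$$

In *exact* mode, $P(N)$ replaces each nonzero singular value of $N$ by one. In *Newton–Schulz* mode with offset $\epsilon_{\rm NS}\ge0$, it replaces each singular value $\sigma$ by $\phi(\sigma/(\|N\|+\epsilon_{\rm NS}))$. Here $\phi$ is an odd polynomial such that $\phi(x)/x$ is positive on $[0,1]$. The usual five-step map qualifies, since $3.4445-4.775x^2+2.0315x^4$ has no real zero. In both modes $P(0)=0$.

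Adam starts from $m_0=0$, $v_0=\nu\mathbf 1$ and computes, entrywise,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,\quad X_{t+1}=X_t-\frac{\gamma\, m_t}{\sqrt{v_t}+\epsilon}.$$

As in Anonymous (2026), $\beta_2\in(0,1)$, $\epsilon>0$ and $\nu\ge0$ are fixed. Only $\beta_1$ and $\gamma$ are tuned.

### 2.2 Technical Assumptions

**Assumption 1 (Initial gap).** With $f_\star=\inf f$, we have $f(X_1)-f_\star\le1$.

**Assumption 2 (Smoothness).** The gradient $\nabla f$ is 1-Lipschitz.

**Assumption 3 (Conditional $p$-moment noise).** For a fixed $p\in(1,2]$, we have $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^p\mid\mathscr F_{t-1}]\le1$.

An *instance* is an objective and a noise law satisfying these assumptions.

We use one external result, and only for the upper bounds in Corollaries 1 and 2. By Corollary 1 of Anonymous (2026), exact Muon with

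$$\beta=1-T^{-p/(3p-2)},\qquad \eta=T^{a-1}\tag{4}$$

satisfies (1) on every instance and for every $\delta\in(0,1)$, with $C=C(p,r)$.

### 2.3 Stationarity and comparison protocol

Let $\widehat X=X_{\hat t}$, where $\hat t$ is uniform on $\{1,\dots,T\}$ and independent of the run. Define

$$A_s=\frac1T\sum_{t=1}^T\|g_t\|^s,\qquad Q_\delta(Y)=\inf\{x:\mathbb P(Y>x)\le\delta\}.$$

For exact Muon, the optimally tuned worst-case quantile of a score $Y$ is

$$Q^\star_\delta(Y)=\inf_{\beta\in[0,1),\ \eta>0}\ \sup_{\text{instances}}Q_\delta(Y).$$

The tuning may depend on $T$ and $\delta$. A hard instance may depend on the tuning, but it is fixed before sampling. In our instances the law of $\xi_t$ depends only on earlier noise, so Adam can be run with the same oracle.

## 3 Main Results

### 3.1 Large gradients in a prescribed window

Call an interval $I\subseteq\{1,\dots,T\}$ *steady* if $\eta_t$ and $h_t$ each vary by at most a factor of two on $I$. For constant parameters, the whole run is steady.

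**Theorem 1 (Prescribed window).** *There are an absolute constant $c_1>0$ and an integer $n_0(p)$ with the following property. Run Muon in exact mode, or in Newton–Schulz mode with zero offset. Let $I$ be a steady interval of length $n\ge n_0$, let $0<\lambda\le1/4$, and let $J$ be an interval in the second half of $I$ with*

$$|J|\le c_1\,n^{1-a}/\lambda .$$

*Then some instance, involving only two matrix entries, satisfies*

$$\mathbb P\{\|g_t\|\ge\lambda\ \text{ for every }t\in J\}\ge3/4 .$$

The window can be placed late in the run, so discarding a burn-in does not remove the large gradients.

### 3.2 Sharp rates for Muon

In the next two statements, $T\ge T_0(p)$ and $0<\delta\le1/3$. The constants depend only on $p$, $r$ and $s$.

**Corollary 1 (Sampled iterate).**

$$c\min\{1,T^{-a}\delta^{-1}\}\le Q^\star_\delta\big(\|\nabla f(\widehat X)\|\big)\le C\min\{1,T^{-a}\delta^{-1}\}.$$

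*The lower bound also holds for any index $\hat t$ that is independent of the run and satisfies $\mathbb P(\hat t>T/2)\ge1/2$.*

**Corollary 2 (Every power).** *For every $s\ge1$,*

$$c\,T^{-a}\le Q^\star_\delta(A_s)\le C\,T^{-a}\log^s(e/\delta).$$

At fixed confidence, reaching $A_s^{1/s}\le\varepsilon$ thus takes $\Theta(\varepsilon^{-s/a})$ iterations. For $p=2$, this is $\varepsilon^{-4}$ for the mean and $\varepsilon^{-8}$ for the root mean square.

The lower bounds for the uniform iterate and for $A_s$ also hold for any schedule with a steady interval of length at least $\kappa T$. In that case we require $\delta\le\kappa/3$, and $c,T_0$ depend on $\kappa$. This includes polynomial, linear and cosine decay.

### 3.3 Adam's upper bound under first-moment tuning

**Theorem 2 (Fixed offsets).** *For $T\ge1$ and $\delta\in(0,1)$, put*

$$M=(3T/\delta)^{1/p},\qquad h=(M^{2-p}T)^{-1/2},\qquad x=T^{-\frac{p-1}{2p}}\delta^{-\frac{p+2}{4p}}.$$

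*Run Adam with $\beta_1=1-h$ and $\gamma=\epsilon h/4$. On every instance, each of the bounds*

$$\|\nabla f(\widehat X)\|\le C(x+x^2),\qquad A_2\le C\,T^{-\frac{p-1}{p}}\delta^{-1-\frac1p}\tag{5}$$

*holds with probability at least $1-\delta$, where $C=C(\beta_2,\epsilon,\nu)$.*

*The same bounds hold for Newton–Schulz Muon with fixed $\epsilon_{\rm NS}>0$, $\beta=1-h$ and $\eta=ch$, for suitable constants $c,C$ depending on $\phi$ and $\epsilon_{\rm NS}$.*

**Comparison with Muon.** Since $(p-1)/p>a$, Adam beats every constant tuning of exact Muon in mean square at fixed confidence, for every $p\in(1,2]$.

At $p=2$, Adam's tuning does not depend on $\delta$. For $T^{-1/4}\le\delta\le1/3$, the worst-case quantiles at the sampled iterate are

$$\Theta(T^{-1/4}\delta^{-1})\ \text{ for Muon},\qquad \mathcal O(T^{-1/4}\delta^{-1/2})\ \text{ for Adam}.$$

This is consistent with the separation of Anonymous (2026), which concerns $A_1$. The two algorithms and the assumptions are the same, and changing the score reverses the ranking.

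The last part of Theorem 2 shows that the zero-offset hypothesis in Theorem 1 cannot be dropped.

## 4 Proof Sketch

### 4.1 Muon lower bound

Take constant parameters, and put $\rho=T^{-a}$ and $\tau=\rho^{-p/(p-1)}$. Assumption 3 permits a shock of order $\rho\tau$ about once in $\tau$ steps.

**Step 1 (Small steps).** A slope of gradient $\lambda$ and constant height takes order $1/(\lambda\eta)$ steps to descend. This suffices when $\eta T\rho<1$. For larger steps, we first raise the objective by order $\rho\eta T$.

**Step 2 (Short memory).** If $1/h\lesssim\tau$, rare shocks are forgotten quickly. Skewed noise then drives Muon up a slope of order $\rho$.

**Step 3 (Long memory).** If $1/h\gtrsim\tau$, one shock can carry Muon up such a slope for $\tau$ steps. We place the iterate in a valley, so that both signs of the shock lead uphill. Flat corridors join both banks to the floor of a higher valley. Muon moves at full speed in response to arbitrarily small inputs, so guiding it along these corridors uses almost none of the noise budget.

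**Step 4 (Descent).** The iterate waits at the top and is released shortly before $J$.

### 4.2 Adam upper bound

When $\gamma$ is a small multiple of $1-\beta_1$, descent absorbs the momentum lag. This bounds the preconditioned gradient energy. We remove the denominator using its short memory and the small total squared displacement of the iterates.

## 5 Related Work

**Normalized methods and Muon.** First-power guarantees for normalized momentum are due to Cutkosky & Mehta (2020) and, under heavy tails, to Hübler et al. (2025) and Liu & Zhou (2025). The closest antecedent of Corollary 2 is the observation of Hübler et al. (2025) that normalized descent loses rate in the squared criterion. Lemma A.2 is a version of that slow-descent argument. On its own it does not exclude larger steps.

**Lower bounds.** Hübler et al. (2026) and Zhang & Lin (2026) prove oracle lower bounds that match Muon. Tao et al. (2026) prove a fixed-dimensional $\Omega(T^{-1/4})$ bound for every constant tuning under finite variance. Bounds of this kind keep the gradient at scale $T^{-a}$, which corresponds to $A_2$ of order $T^{-2a}$. Clipped SGD attains that order up to logarithms (Nguyen et al., 2023). Corollary 2 shows that exact Muon needs the square of the corresponding iteration count.

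Ascent under skewed noise, used in Lemma A.3, is a familiar mechanism (Reddi et al., 2018; Karimireddy et al., 2019; Anonymous, 2026; see also Do et al., 2026). The general idea of extracting work from centered noise comes from Brownian ratchets (Reimann, 2002). The staircase of Lemma A.4 is our main construction.

**Adam and output rules.** Jin et al. (2026) obtain $A_2=\widetilde{\mathcal O}((\delta T)^{-1/2})$ at $p=2$ with $\beta_2=1-1/T$. Theorem 2 is a supporting result that supplies a comparison at fixed $\beta_2$. Its tracking argument follows Guo et al. (2021), without assuming a bounded denominator. Random output and its repair by validation go back to Ghadimi & Lan (2013).

## 6 Conclusion

For exact Muon, the rate $T^{-a}$ does not improve when the gradient norm is raised to a higher power. Markov's inequality gives the true confidence dependence of a sampled iterate. A fixed offset, in Adam or in Newton–Schulz Muon, permits a better mean-square exponent.

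The lower bounds do not cover output rules that inspect the run, growing batches, or schedules without a long steady interval. The ratchet uses temporally dependent noise and exact cancellation, as Assumption 3 allows. We do not settle the case of i.i.d. additive noise.

## A Muon's Lower Bound

### A.1 Reduction and forcing

Choose two entries $(u,z)$ in a common row or column, with unit matrices $e_1,e_2$. All gradients and noise below lie in their span, whose nonzero elements have rank one. On this span, $P(N)=N/\|N\|$ in exact mode. Zero-offset Newton–Schulz mode adds a factor $\phi(1)>0$, which we absorb into $\eta_t$.

Let $\eta$ and $h$ be the minima of $\eta_t$ and $h_t$ on $I$. Thus $\eta_t\in[\eta,2\eta]$ and $h_t\in[h,2h]$ there. Set

$$q=\frac p{p-1}\ge2,\qquad \rho=n^{-a},\qquad \tau=\rho^{-q}=n\rho^2,\qquad y=\frac\rho{1000},\qquad c_1=5\cdot10^{-9}.$$

The identity for $\tau$ uses $a=1/(q+2)$. Both $\tau$ and $n/\tau$ tend to infinity with $n$. Every use of "large $n$" below depends only on $p$.

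**Lemma A.1 (Forcing).** *Let $0<\|d\|\le1/2$ and $(2\|d\|)^q\le\pi\le1$. The noise equal to $d$ with probability $1-\pi$, and to $-d(1-\pi)/\pi$ otherwise, satisfies Assumption 3.*

*Proof.* The mean is zero. Since $q(p-1)=p$, the $p$-th moment is at most $\|d\|^p+\|d\|^p\pi^{1-p}\le2^{1-p}\le1$. □

To *force* $d$ means to use this law with $\pi=(2\|d\|)^q$. The second outcome is a *failure*. Forcing zero never fails.

The iterate is *at rest* if its buffer and its gradient are both zero. It then stays in place until noise arrives. At points of zero gradient we use two operations.

- A **stop** forces $-\beta_tU_{t-1}/h_t$. This makes $U_t=0$ and moves the iterate by at most $2\eta$, parallel to $U_{t-1}$.
- A **launch** from rest in a unit direction $d$ forces $-\zeta d$, with $\zeta>0$ as small as desired. The iterate moves in direction $d$. With no further noise, it continues at full speed as long as the gradient vanishes and $\beta_t>0$.

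After a failure, all later noise is zero. The noise is also zero whenever it is not specified.

### A.2 Small steps

**Lemma A.2.** *Theorem 1 holds with an exact oracle if $\eta n\rho<1$.*

*Proof.* Put $u_t=\sum_{j<t}\eta_j$, $u_-=u_{\min J}$ and $u_+=u_{\max J}$. Let $f$ depend only on $u$, with

$$f'(u)=-\max\big\{0,\ \lambda-\operatorname{dist}(u,[u_-,u_+]),\ \zeta-\operatorname{dist}(u,[0,u_+])\big\}.$$

This derivative is 1-Lipschitz and negative on $[0,u_+]$. By induction, $N_t$ is a negative multiple of $e_1$ and $X_t=u_te_1$ for $t\le\max J$. Hence $\|g_t\|\ge\lambda$ on $J$.

Since $\lambda(u_+-u_-)\le2\lambda\eta|J|\le2c_1$, the initial gap is at most $2c_1+\lambda^2+\zeta u_++\zeta^2$. This is below one for small $\zeta$. □

### A.3 Raising the objective

Assume from now on that $\eta n\rho\ge1$. The origin will be stationary, so the iterate rests there until $I$ begins. Relabel $I$ as $\{1,\dots,n\}$.

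A *lift* consists of a function $F(u,z)$, a number $z_0\ge0$, and noise satisfying Assumption 3 that vanishes after step $3n/8$. We require

$$F(0)=0,\qquad\nabla F(0)=0,\qquad\|\nabla F\|\le y,\qquad\operatorname{Lip}(\nabla F)\le1/4 .$$

We also require that, with probability at least $4/5$, Muon on $F$ has the following properties.

1. It stays in $\{F\ge0,\ z\le z_0\}$ and comes to rest by step $3n/8$ at some point $(u_*,z_*)$.
2. On the ray $\{u_*\}\times[z_*,\infty)$, we have $\nabla F=0$ and $F\ge10^{-4}y\eta n$.
3. Either $z_*=z_0$, or else $z_*\ge z_0-8\eta$ and $\beta_t>0$ throughout $I$.

**Lemma A.3 (Short memory).** *A lift exists if $h\tau>1/8$ and $n$ is large.*

*Proof.* Put $D=\eta n/20$ and $z_0=0$. Let $F$ depend only on $u$, with $F(0)=0$ and

$$F'(u)=\max\big\{0,\ \min\{y,\ u/4,\ (D-u)/4\}\big\}.$$

Since $D\ge1/(20\rho)\ge8y$, the function is constant on $[D,\infty)$ with value at least $yD/2\ge10^{-4}y\eta n$. All motion is along $e_1$, so we use scalar notation.

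For $t\le t_1=\lfloor n/4\rfloor$, take

$$\xi_t=2y(\chi_t/\pi-1),\qquad \pi=h/700,$$

where the $\chi_t$ are independent Bernoulli$(\pi)$ variables. Lemma A.1 applies with $d=-2y$, because $(4y)^q\le0.004^2/\tau\le\pi$. On every path,

$$-2y\le G_t\le-y+2y\chi_t/\pi .$$

Let $k=\lceil6/h\rceil\le7/h$, and consider $k\le t\le t_1$. Both $N_t$ and $U_t$ are convex combinations of $0,G_1,\dots,G_t$ with deterministic weights. The total weight outside the last $k$ inputs is at most $(1-h)^k<1/400$.

The last $k$ inputs contain a shock with probability at most $k\pi\le0.01$. The weighted sum of the older terms $2y\chi_j/\pi$ has mean at most $y/200$, so it exceeds $y/2$ with probability at most $0.01$. Outside these two events, the combination is at most $-399y/400+y/2<0$. Therefore

$$\mathbb P(N_t\ge0)\le0.02,\qquad\mathbb P(U_t\ge0)\le0.02 .$$

Since $k\le56\tau=o(n)$, the expected number of $t\le t_1$ with $N_t\ge0$ is at most $0.03t_1$. With probability at least $0.86$, there are at most $t_1/4$ such steps and $U_{t_1}<0$. On this event,

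$$u_{t_1+1}\ge\tfrac34t_1\eta-\tfrac14t_1\cdot2\eta\ge D+2\eta .$$

On the same event, run $\lfloor n/10\rfloor$ noiseless steps. The gradient is zero, the iterate never moves left, and the buffer decays. Then perform a stop. The forced value has magnitude at most

$$\frac{2y}{h}e^{-h\lfloor n/10\rfloor}\le16\tau y\,e^{-\lfloor n/10\rfloor/(8\tau)},$$

which tends to zero because $n/\tau=n^{2a}$. For large $n$, the stop fails with probability at most $0.01$. After it, the iterate rests in $\{u\ge D,\ z=0\}$, within $3n/8$ steps. □

**Lemma A.4 (Long memory).** *A lift exists if $h\tau\le1/8$ and $n$ is large.*

*Proof.* We may assume $\tau\ge128$. In particular, $\beta_t\ge1/2$ on $I$.

**The staircase.** Define $\Psi$ by $\Psi(0)=0$ and

$$\Psi'(w)=\max\{0,\ 4-16\operatorname{dist}(w,\mathbb Z+\tfrac12)\}.$$

Then $\Psi$ is odd, $\Psi(w+1)=\Psi(w)+1$, and $\Psi=j$ on $[j-\frac14,j+\frac14]$ for each integer $j$. Also $0\le\Psi'\le4$ and $\operatorname{Lip}(\Psi')\le16$. Put

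$$\ell=\tau\eta,\qquad H=\frac{y\ell}{24},\qquad K=\Big\lfloor\frac n{200\tau}\Big\rfloor,\qquad z_0=K\ell+4\eta,$$

and define

$$F(u,z)=H\,\Psi\Big(\Psi(|u|/\ell)+\min\{\Psi(z/\ell),K\}\Big).\tag{A.1}$$

The absolute value and the minimum switch branches where $\Psi$ is locally constant, so they preserve its derivative bounds. Since $\ell=\rho\cdot\eta n\rho\ge\rho$, the chain rule gives

$$\|\nabla F\|\le\frac{16\sqrt2\,H}\ell\le y,\qquad\operatorname{Lip}(\nabla F)\le\frac{(16\cdot32+4\cdot16)H}{\ell^2}=\frac{24y}\ell\le\frac14 .$$

For $0\le j\le K$, we use two features of $F$.

*Valley $j$.* If $|z-j\ell|\le\ell/4$, then $F=jH+H\Psi(\Psi(|u|/\ell))$. This is independent of $z$ and nondecreasing in $|u|$.

*Corridor $j$.* If $\big||u|+z-j\ell\big|\le\ell/16$, the truncation at $K$ has no effect. The argument of the outer $\Psi$ differs from $j$ by

$$\big|\Psi(|u|/\ell)-\Psi(j-z/\ell)\big|\le1/4.$$

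Hence $F=jH$ and $\nabla F=0$ there.

Call $(0,j\ell)$ *site $j$*. The ball of radius $4\eta$ around it lies in corridor $j$. We describe a cycle that takes an iterate resting in this ball to rest in the corresponding ball around site $j+1$.

**The kick.** Suppose the iterate rests near site $j<K$ at time $t\le n/4$. Consider the path that moves in direction $e_1$ with steps $\eta_t,\eta_{t+1},\dots$ until $u\ge\ell$. Let $t'$ be the time of its last step, so that $t'-t\le\tau+4\le2\tau$.

This path stays in valley $j$. Its gradients at times $t<i\le t'$ are $b_ie_1$, with $0\le b_i\le y$. Define

$$M_+=\frac{5hy+\sum_{i=t+1}^{t'}h_ib_i\prod_{l=i+1}^{t'}\beta_l}{h_t\prod_{l=t+1}^{t'}\beta_l}.$$

The product in the denominator is at least $1-4h\tau\ge1/2$. Therefore

$$0<M_+\le10y+8\tau y\le9\tau y .$$

Feed the inputs $-M_+,b_{t+1},\dots,b_{t'}$ into (3) along $e_1$. By the choice of $M_+$, we get $U_{t'}=-5hy$. The backward recursion $U_{i-1}=(U_i-h_ib_i)/\beta_i$ then gives $U_i\le-5hy$ for all $t\le i\le t'$. We have $N_t<0$, and for $t<i\le t'$,

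$$N_i=\beta_iU_i+h_ib_i\le-\tfrac52hy+2hy<0 .$$

By induction, the kick $\xi_t=-M_+e_1$ followed by exact gradients makes Muon follow this path.

Define $M_-\in(0,9\tau y]$ in the same way for the path to $u\le-\ell$. At each waiting step, draw

$$\xi_t=\begin{cases}-M_+e_1&\text{with probability }\tau^{-1}M_-/(M_++M_-),\\ +M_-e_1&\text{with probability }\tau^{-1}M_+/(M_++M_-),\\ 0&\text{otherwise.}\end{cases}$$

This law is centered, and its $p$-th moment is at most $\tau^{-1}(9\tau y)^p=(9y/\rho)^p\le1$.

**The return.** After either climb, the gradient is zero and the buffer has norm $5hy$. Perform a stop, which forces a vector of norm at most $5y$. The iterate then rests at a point with

$$\big||u|-\ell\big|\le4\eta,\qquad|z-j\ell|\le4\eta.$$

This point lies in corridor $j+1$, because $8\eta\le\ell/16$.

Launch toward site $j+1$. Each half of the corridor, $u\ge0$ or $u\le0$, is convex and contains the site. The iterate therefore coasts along a segment of zero gradient. When it first comes within $2\eta$ of the site, perform a stop, which forces a vector of norm at most $2\zeta$. The iterate now rests within $4\eta$ of site $j+1$.

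**Time and probability.** Run $K$ cycles, abandoning the construction if they are not finished by step $n/4$. The waiting times can be generated in advance as independent geometric variables of mean $\tau$. The rest of a cycle takes at most $(1+\sqrt2)(\tau+4)+3\le3\tau$ steps. By Markov's inequality, the time limit is exceeded with probability at most $16K\tau/n\le0.08$.

The total probability of a forcing failure is at most

$$K(10y)^q+2K(4\zeta)^q\le10^{-4}\rho^{q-2}+2K(4\zeta)^q\le0.01$$

for small $\zeta$.

On success, every iterate has $F\ge0$ and $z\le z_0$, and the last one rests within $4\eta$ of site $K$. On the ray above it, $\nabla F=0$ and

$$F=KH\ge\frac n{400\tau}\cdot\frac{y\tau\eta}{24}\ge10^{-4}y\eta n .$$

This verifies the three properties of a lift. □

### A.4 Proofs of the main statements

*Proof of Theorem 1.* Assume $J$ is nonempty. By Lemma A.2, we may also assume $\eta n\rho\ge1$. Take the lift from Lemma A.3 or Lemma A.4. Define $R$ and $\Gamma$ by $R(0)=\Gamma(0)=0$ and

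$$R'(w)=\min\{\lambda,\max\{0,w/2\}\},\qquad\Gamma'(w)=\min\{1,\max\{0,w+5/4\}\}.$$

Use the objective

$$f(u,z)=\Gamma\big(F(u,z)-R(z-z_0)\big).$$

We have $f(0)=0$ and $f\ge-3/4$. The inner function has a $\frac34$-Lipschitz gradient of norm at most $y+\lambda\le\frac12$. Hence $\operatorname{Lip}(\nabla f)\le\frac34+\frac14=1$.

On $\{F\ge0,\ z\le z_0\}$ we have $\nabla f=\nabla F$. When the lift succeeds, the run on $f$ therefore coincides with the run on $F$ and comes to rest at $(u_*,z_*)$.

Put $L=\lceil2\lambda/\eta\rceil+8$. For large $n$, we have $L\le n\rho/2+9\le n/8$. Launch in direction $e_2$ at time $\min J-L>3n/8$, with failure probability at most $1/20$.

Consider motion along the ray above $(u_*,z_*)$ up to time $\max J$. It satisfies $z-z_0\le2\eta(L+|J|)$, so

$$R(z-z_0)\le2\lambda\eta(L+|J|)\le4\lambda^2+20\lambda\eta|J|\le\tfrac14+10^{-4}y\eta n .$$

By property 2, the argument of $\Gamma$ is at least $-1/4$ along this motion. There $\Gamma'=1$, so $\nabla f=-R'(z-z_0)e_2$.

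All inputs after the launch are thus nonpositive multiples of $e_2$. Property 3 ensures $N_t\ne0$: either the first step already reaches $z>z_0$, or the buffer retains the launch. By induction, Muon follows the ray at full speed.

For $t\in J$ we have $z-z_0\ge(L-8)\eta\ge2\lambda$, so $\|g_t\|=\lambda$. The success probability is at least $4/5-1/20=3/4$. □

*Proof of Corollary 1.* Let $k=\lfloor1/(3\delta)\rfloor\ge1/(6\delta)$. Split the indices above $T/2$ into at most $k$ intervals of length at most $6\delta T+1$. One of them, $J$, satisfies $\mathbb P(\hat t\in J)\ge1/(2k)\ge3\delta/2$. Apply Theorem 1 with

$$\lambda=\min\Big\{\frac14,\ \frac{c_1T^{1-a}}{6\delta T+1}\Big\}\ge c\min\{1,T^{-a}\delta^{-1}\}.$$

By independence, $\mathbb P(\|g_{\hat t}\|\ge\lambda)\ge9\delta/8>\delta$.

For the upper bound, use the tuning (4). Integrating (1) gives $\mathbb E\|\nabla f(\widehat X)\|=\mathbb EA_1\le CT^{-a}$, and Markov's inequality gives the threshold $CT^{-a}/\delta$. Alternatively, $\eta=1/(T\sqrt r)$ keeps every gradient norm below $1+\sqrt2$, since $\|g_1\|^2\le2$. □

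*Proof of Corollary 2.* For the lower bound, apply Theorem 1 with $\lambda=1/4$ and $|J|=\lfloor4c_1T^{1-a}\rfloor$. With probability at least $3/4$, we get $A_s\ge4^{-s}|J|/T$.

For the upper bound, use (4) and put $g_{\max}=\max_t\|g_t\|$. The gradient changes by at most $\eta\sqrt r$ per step. Hence at least $\min\{T,\ g_{\max}/(2\eta\sqrt r)\}$ iterates have gradient norm at least $g_{\max}/2$. Since $\eta T=T^a$,

$$A_1\ge\min\Big\{\frac{g_{\max}}2,\ \frac{g_{\max}^2}{4\sqrt r\,T^a}\Big\}.$$

On the event (1), this gives $g_{\max}\le C\log(e/\delta)$. Conclude with $A_s\le g_{\max}^{s-1}A_1$. □

For a steady interval of length at least $\kappa T$, both lower-bound arguments apply within its second half, with $k=\lfloor\kappa/(3\delta)\rfloor$ in the first.

## B Upper Bounds with a Fixed Offset

We prove Theorem 2. Put $\beta=1-h$ and $\psi(w)=\min\{w,w^2\}$. Since $M\ge T^{1/p}$, we have $h\le T^{-1/p}$.

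### B.1 Truncation and momentum tracking

Let $\sigma$ be the first time at which $\|\xi_t\|>M$, and let $T'=\min\{T,\sigma-1\}$. Then $\mathbb P(T'<T)\le T/M^p=\delta/3$. Define

$$Z_t=h\sum_{j\le t}\beta^{t-j}\xi_j\mathbf 1_{\{\|\xi_j\|\le M\}},\qquad Y=1+h\sum_{t\le T}\|Z_t\|^2,$$

$$S_k=\sum_{t\le k}\|X_{t+1}-X_t\|^2,\qquad\Sigma=\sum_{t\le T'}\psi(\|g_t\|).$$

Each truncated noise has conditional second moment at most $M^{2-p}$ and conditional mean of norm at most $M^{1-p}$. Martingale orthogonality gives $\mathbb E\|Z_t\|^2\le2hM^{2-p}+2M^{2-2p}$. Consequently,

$$\mathbb EY\le3+2T^{1/2}M^{1-3p/2}\le5 .$$

For $t\le T'$, with $U_t=m_t$ in the case of Adam,

$$U_t-g_t=-\beta^tg_1-\sum_{j=2}^t\beta^{t-j+1}(g_j-g_{j-1})+Z_t .$$

Smoothness, $\|g_1\|^2\le2$ and Young's convolution inequality imply

$$\sum_{t\le k}\|U_t-g_t\|^2\le\frac3h\Big(1+Y+\frac{S_k}h\Big)\qquad(k\le T').\tag{B.1}$$

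Since $N_t-g_t=\beta(U_t-g_t)+Z_t-\beta Z_{t-1}$, the same bound holds for $N_t$ with $27$ in place of $3$.

For each algorithm we will show

$$\max_{t\le T'}\|g_t\|^2\le CY,\qquad\mathbb E\Sigma\le C/h.\tag{B.2}$$

### B.2 Adam

Write $\|V\|_t^2=\sum_iV_i^2/(\sqrt{v_{t,i}}+\epsilon)$. Smoothness and polarization give

$$f(X_{t+1})\le f(X_t)-\frac\gamma2\big(\|g_t\|_t^2+\|m_t\|_t^2-\|m_t-g_t\|_t^2\big)+\frac12\|X_{t+1}-X_t\|^2 .$$

We have $\|\cdot\|_t^2\le\|\cdot\|^2/\epsilon$ and $\|X_{t+1}-X_t\|^2\le\gamma^2\|m_t\|_t^2/\epsilon$. Summing, and using (B.1) with $\gamma=\epsilon h/4$, yields

$$f(X_{k+1})-f_\star+\frac\gamma2\sum_{t\le k}\|g_t\|_t^2+\frac{S_k}h\le2Y\qquad(k\le T').\tag{B.3}$$

Because $\|\nabla f\|^2\le2(f-f_\star)$, this proves the first part of (B.2). It also shows that $\mathbb E\Sigma<\infty$ and $\mathbb ES_{T'}\le10h$.

It remains to remove the denominator. Every entry of $\sqrt{v_t}+\epsilon$ is at most

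$$D_t=\epsilon+\sqrt\nu+\sum_{j=0}^{t-1}\beta_2^{j/2}\big(\|g_{t-j}\|+\|\xi_{t-j}\|\big).$$

Put $w_t=\min\{1,\|g_t\|\}$, so that $\psi(\|g_t\|)=w_t\|g_t\|\ge w_t^2$. Cauchy–Schwarz and (B.3) give

$$(\mathbb E\Sigma)^2\le\mathbb E\sum_{t\le T'}\frac{\|g_t\|^2}{D_t}\cdot\mathbb E\sum_{t\le T'}w_t^2D_t\le\frac Ch\,\mathbb E\sum_{t\le T'}w_t^2D_t.\tag{B.4}$$

Fix a lag $j$, and let the following sums run over $j<t\le T'$. Separating the cases $\|g_{t-j}\|\le1$ and $\|g_{t-j}\|>1$ gives

$$\sum w_t^2\|g_{t-j}\|\le2\Sigma.$$

Next put $d_t=|w_t-w_{t-j}|\le1$. Splitting at $\|\xi_{t-j}\|=h^{-2}$ gives

$$w_t^2\|\xi_{t-j}\|\le2w_{t-j}^2\|\xi_{t-j}\|+2h^{-2}d_t^2+2h^{2p-2}\|\xi_{t-j}\|^p .$$

We bound the three resulting sums.

- Both $w_t$ and the event $\{\sigma\ge t\}$ are $\mathscr F_{t-1}$-measurable. The first sum therefore has mean at most $2(\mathbb E\Sigma+1)$.
- Smoothness gives $\sum d_t^2\le j^2S_{T'}$, so the second has mean at most $20j^2/h$.
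- The third has mean at most $2Th^{2p-2}\le2/h$, since $h^{2p-1}\le h^p\le1/T$.

Sum over $j$ with weights $\beta_2^{j/2}$. Then (B.4) becomes

$$(\mathbb E\Sigma)^2\le\frac Ch\Big(\mathbb E\Sigma+\frac1h\Big),$$

which proves the second part of (B.2).

### B.3 Newton–Schulz Muon with positive offset

The ratio $\phi(w)/w$ lies between two positive constants on $(0,1]$. With $\epsilon_{\rm NS}>0$ fixed, this gives

$$\langle N,P(N)\rangle\ge c\,\psi(\|N\|),\qquad\|P(N)\|^2\le C\,\psi(\|N\|).$$

By Young's inequality,

$$\langle g_t,P(N_t)\rangle\ge c'\psi(\|N_t\|)-C\|N_t-g_t\|^2.$$

Put $W_k=\sum_{t\le k}\psi(\|N_t\|)$, so that $S_k\le C\eta^2W_k$. Smoothness and (B.1) for $N_t$ give, for $k\le T'$,

$$f(X_{k+1})-f_\star+c'\eta W_k\le1+C\frac\eta hY+C\Big(\frac{\eta^3}{h^2}+\eta^2\Big)W_k .$$

Choose $\eta/h$ to be a constant small enough to absorb the last term. Then $f(X_{k+1})-f_\star\le CY$ and $W_k\le CY/h$. In turn, (B.1) gives $\sum_{t\le k}\|N_t-g_t\|^2\le CY/h$. The inequality

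$$\psi(\|g_t\|)\le4\psi(\|N_t\|)+4\|N_t-g_t\|^2$$

now proves (B.2).

### B.4 Confidence bounds

By (B.2), $\mathbb E\Sigma/T\le C/(hT)\le C\delta x^2$. Markov's inequality shows that each of

$$\psi(\|g_{\hat t}\|)\mathbf 1_{\{\hat t\le T'\}}\le Cx^2,\qquad\Sigma/T\le Cx^2,\qquad Y\le15/\delta$$

fails with probability at most $\delta/3$. So does the equality $T'=T$.

The first inequality, together with $T'=T$, gives $\|\nabla f(\widehat X)\|\le C(x+x^2)$. The other two, together with $T'=T$, give

$$A_2\le\max\{1,\max_t\|g_t\|\}\,\frac\Sigma T\le C\delta^{-1/2}x^2=C\,T^{-\frac{p-1}p}\delta^{-1-\frac1p}.$$

This proves (5). □
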